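\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{topsep=3pt,itemsep=2pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\br}{\underline{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Exact Stencil Computations Beyond a Single Moving Interval\\
Can Be as Hard as Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear stencil computation advances a grid through $T$ timesteps, and the Fast
Fourier Transform lets it take many steps at once. Gregory~\cite{gregory} showed
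that in one dimension this gives near-linear work when the computed region is a
single moving interval. He described instances with many components on which his
schedule pays $T^{3/2}$, and left higher dimensions open.

We prove lower bounds for every exact arithmetic algorithm, even one that
preprocesses the motion and the coefficients for free and outputs only the last
slice. They hold for the heat stencil with almost every sequence of time-varying
coefficients. Let $n$ count the initial cells, the boundary cells of all slices,
and the cells that enter or leave. Let $\omega(k)$ be the exponent of multiplying
a $q\times q^k$ matrix by a $q^k\times q$ matrix, and $\omega=\omega(1)$.

In one dimension, a region made of at most two intervals at any time can require
$\Omega(n^{\omega/2})$ work. In dimension $d\ge2$, a single region that is always
a topological ball can require $\Omega(n^{\omega(2d-1)/(2d)})$ work. Assuming the
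recently announced values of these exponents, the bounds are $n^{9/8}$ and, in
the plane, $n^{49/48}$, so neither extension of Gregory's theorem is possible.

The $T^{3/2}$ count can nevertheless be beaten. With equally spaced one-cell gaps
as its components, his instance needs $\Omega(T^{\omega/2})$ work and can be
solved with $O(T^{41/32+\eps})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{stencil computation}, each of $T$ successive slices of a grid is
obtained from the one before by a local rule. If the rule is linear and the same
at every cell, a run of consecutive steps is a convolution, and one FFT performs
the whole run. This is called a \emph{superstep}. Gregory~\cite{gregory} arranges
supersteps so that a one-dimensional region consisting of one interval is solved
with $O((\mathcal B+N)\log T\log(N+\mathcal B))$ work. Here $N$ is the initial
width, and $\mathcal B$ is $T$ plus the distance travelled by the endpoints. We
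ask whether any algorithm can do as well on more general regions.

\paragraph{The difficulty.}
Supersteps are easily obstructed: scatter short-lived pieces of boundary through
spacetime, so that no long superstep fits between them. Ruling out other methods
is harder. Since only the last slice is wanted, an algorithm may wait until it has
seen the entire input, and it need not compute the value of any intermediate
cell. Once the motion and the coefficients are fixed, its task is to apply one
fixed matrix to a vector. We need a superlinear lower bound for that task.

\paragraph{The setting.}
The region at time $t$ is a finite nonempty set $I(t)\subset\Z^d$, with $d$
fixed. Our lower bounds use the explicit heat stencil
\begin{equation}
  \label{eq:heat}
  u_t=(1+\mu_t\Delta)\,u_{t-1},
\end{equation}
where $\Delta$ is the $(2d+1)$-point discrete Laplacian. As in~\cite{gregory}, an
oracle provides the values that the stencil cannot reach. Our one-dimensional
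instances are intervals with \emph{punctures}: single cells that leave the region
for one timestep.

\paragraph{The parameter.}
Let $\Gamma(I)$ be the set of cells of $I$ with a neighbour outside $I$. The
\emph{size} of a trajectory is
\begin{equation}
  \label{eq:n}
  n=|I(0)|+\sum_{t=1}^{T}\Bigl(|I(t)\mathbin{\triangle}I(t-1)|+|\Gamma(I(t))|\Bigr).
\end{equation}
The input and output have length $O(n)$, and one interval has
$n\le N+2\mathcal B$. A puncture adds $O(1)$ to $n$, however far it is from the
previous one.

\subsection{Prior work and what it leaves open}
\label{sec:prior}

Ahmad et al.~\cite{ahmad2021,ahmad2023} developed superstep algorithms for fixed
domains, and Bentley et al.~\cite{bentley} allowed time-varying coefficients and
slowly moving regions. Gregory lifted the speed limit for one interval, and
identified two obstacles to going further.

The first is the number of components. His Proposition~7.1 places $\sqrt T$
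separated pieces of boundary at each of $\sqrt T$ times. The instance has size
$\Theta(T)$, and the neighbourhoods charged by his analysis contain
$\Omega(T^{3/2})$ cells. This count concerns one schedule and does not constrain
other algorithms. The second obstacle is the dimension. His argument has no
counterpart for $d\ge2$, and his Section~8 leaves open whether that can be
overcome.

We tie both obstacles to matrix multiplication. Extending the bound
$\omega\le9/4$~\cite{openai-upper}, Uzna\'nski~\cite{uznanski} proved
\begin{equation}
  \label{eq:curve}
  \omega(k)\le1+k+\frac1{4k}\qquad(k\ge1/2).
\end{equation}
A later preprint announces $\omega=9/4$~\cite{openai-lower}, and Vassilevska
Williams~\cite{vw} announces that the rectangular bounds are tight too. We have
not checked these two lower bounds, and no proof below uses them. Wherever we
give a \emph{numerical} exponent for a lower bound, or call it superlinear, we
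assume equality in~\eqref{eq:curve} for the $k$ concerned.

\subsection{Results}
\label{sec:results}

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Region & Work & Exponent\\
\midrule
One interval~\cite{gregory} & near-linear in $N+\mathcal B$ & $1$\\
$\sqrt T$ separated punctures every $\sqrt T$ steps & $\Omega(n^{\omega/2})$ & $\ge9/8$\\
\quad the same, at fixed equally spaced sites & $O(n^{(2+\omega(2))/4+\eps})$ & $\le41/32$\\
At most two intervals at a time, worst case & $\Omega(n^{\omega/2})$ & $\ge9/8$\\
$O(n^{2/(k+1)})$ punctures, worst case & $\Omega(n^{\omega(k)/(k+1)})$ & $\ge1+\frac1{4k(k+1)}$\\[2pt]
One ball in dimension $d\ge2$, worst case & $\Omega(n^{\omega(2d-1)/(2d)})$ & $\ge1+\frac1{8d(2d-1)}$\\
\bottomrule
\end{tabular}
\caption{Work in exact arithmetic; $k\ge2$ is an integer. The lower bounds hold
for~\eqref{eq:heat} with almost every $\mu$. Their numerical exponents assume
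equality in~\eqref{eq:curve}.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists the bounds. They come from three theorems.

\begin{enumerate}[label=(\roman*)]
\item \textbf{A lower bound read off the punctures} (Theorem~\ref{thm:main}).
  Cut spacetime into $b\times b$ boxes, and suppose that $e$ of them meet the
  boundary. Supersteps of length $b$ spend about $be$ on those boxes. Subject to a
  sparsity condition, every algorithm spends $\Omega((be)^{\omega/3})$. This
  covers Gregory's instance with its components taken to be punctures, wherever
  they are placed. It also covers random punctures and a region with at most two
  intervals (Corollary~\ref{cor:instances}). The same argument applies to
  $n^\eta$ punctures for any $\eta>0$ (Corollary~\ref{cor:few}).
\item \textbf{A lower bound for one region in every dimension $d\ge2$}
  (Theorem~\ref{thm:dim}). The region is a box that occasionally becomes a comb.
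\item \textbf{An algorithm below $T^{3/2}$} (Theorem~\ref{thm:alg}), for
  punctures at equally spaced sites and $O(\sqrt T)$ distinct times.
\end{enumerate}

\paragraph{Scope.}
The lower bounds count exact arithmetic operations and need coefficients that
vary in time. They do not address approximation, finite fields or constant
coefficients. Our upper and lower bounds for punctured intervals do not meet.

\paragraph{Roadmap.}
Section~\ref{sec:related} credits the techniques, and Section~\ref{sec:model}
gives the model. Section~\ref{sec:algorithm} contains the algorithm, which the
later sections do not use. Section~\ref{sec:accounting} develops the lower-bound
method. Sections~\ref{sec:punctures} and~\ref{sec:dimension} apply it, and
Section~\ref{sec:discussion} lists what remains open.

\section{Related work}
\label{sec:related}

\paragraph{Dynamic lower bounds.}
Frandsen, Hansen and Miltersen~\cite{fhm} prove an $\Omega(\sqrt n)$ bound per
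operation for dynamic convolution in algebraic models. Clifford and
Jalsenius~\cite{cj} prove logarithmic cell-probe bounds for online convolution.
Both arguments need answers to be produced before further input arrives, so
neither applies when only the last slice is required.

\paragraph{Differentiation and preconditioning.}
Lower bounds that survive free preprocessing of generic parameters are
classical; see Winograd~\cite{winograd} and~\cite[Chapter~5]{bcs}. So is the
extraction of a bilinear problem from a nonlinear one by expansion or
differentiation~\cite{strassen,baur}. Lemma~\ref{lem:derivative} combines these
ideas, and we claim no novelty for it. Rescaling variables to remove unwanted
terms is the usual method of degeneration~\cite[Chapter~15]{bcs}. Our
contribution is to find matrix products in the derivative of a stencil
computation.

\paragraph{Sources and batching.}
Replacing a boundary by point sources is the idea of the capacitance matrix
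method~\cite{buzbee}. Our algorithm batches the resulting convolutions into
matrix products, in the manner of Brent and Kung~\cite{brentkung} and of N\"usken
and Ziegler~\cite{nz}.

\section{Model and cost}
\label{sec:model}

\subsection{The oracle, the output, and the work}

\begin{definition}[Stencil problem]
For $t\ge1$ and $x\in I(t)$, the cell $(x,t)$ is \emph{computed} if $x$ and its
$2d$ neighbours lie in $I(t-1)$. Its value is then given by~\eqref{eq:heat}.
Otherwise it is an \emph{oracle cell}. The \emph{data} are the initial slice $u_0$
and the values of the oracle cells. The \emph{output} is $u_T$ on $I(T)$.
\end{definition}

\begin{definition}[Work]
A \emph{program} is a finite computation tree that applies $+,-,\times,\div$ to
data, earlier results and arbitrary complex constants. Branching on tests is
free. For a fixed trajectory and fixed $\mu=(\mu_1,\dots,\mu_T)$, let $W(\mu)$ be
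the least worst-case number of arithmetic operations of a program that gives the
correct output on all real data.
\end{definition}

The program may depend on the trajectory and on $\mu$ in any way. Lower bounds on
$W$ therefore apply to algorithms that receive these as input, online or offline.
Fixing some of the data to zero cannot increase the work.

\emph{Almost every $\mu$} means every $\mu$ outside a proper algebraic subset of
$\CC^T$. The real exceptions have measure zero. In particular the bounds hold for
almost all $\mu$ in the stable range $0<\mu_t<1/(2d)$.

\subsection{Matrix multiplication}

The \emph{rank} of a complex trilinear form is the least number of products of
three linear forms, one in each argument, that sum to it. Its \emph{border rank}
$\br$ is the least $r$ for which it is a limit of forms of rank at most $r$. The
condition $\br\le r$ is closed in both the Euclidean and the Zariski topology.
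Border rank is subadditive, and linear substitutions in the arguments do not
increase it~\cite{bcs}. We import two results.

\begin{theorem}[\cite{schonhage,lotti}; see also {\cite[Chapter~15]{bcs}}]
\label{thm:mm}
For finite sets of index pairs $E$ and $F$, put
\[
  \Pi_{E,F}=\sum_{(i,j)\in E,\ (i,k)\in F}Y_{ij}B_{jk}A_{ik}.
\]
\begin{enumerate}[label=(\alph*)]
\item (Sch\"onhage's partial matrix multiplication theorem.) If $\Pi_{E,F}$ has
  $f$ terms, then $\br(\Pi_{E,F})\ge f^{\omega/3}$.
\item If all pairs are present and the three indices take $q$, $q$ and $q^a$
  values in any order, with $a$ a positive integer, then
  $\br(\Pi_{E,F})\ge q^{\omega(a)}$. A matrix product of these dimensions can be
  computed with $O(q^{\omega(a)+\eps})$ operations for every $\eps>0$.
\end{enumerate}
\end{theorem}

\subsection{Punctures are point sources}

\begin{definition}[Punctured interval]
Given a set $H\subseteq[0,L)\times[1,T-1]$ of punctures, let
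\[
  I(t)=[\,t-2T-1,\ L+2T+1-t\,)\setminus\{x:(x,t)\in H\}.
\]
\end{definition}

Here $N=L+4T+2$ and $n=O(L+T+|H|)$. The outer endpoints retreat at unit speed, so
they create no oracle cells. The set $D$ of oracle cells consists of the
unpunctured cells $(x',t+1)$ with $(x,t)\in H$ and $|x'-x|\le1$.

Let $Q_{s,t}$ be the product of steps $s+1,\dots,t$ acting on the whole line, and
let $\delta_x$ be the unit vector at $x$. Extend $u_0$ by zero. For
$\sigma\in\CC^D$ define
\begin{equation}
  \label{eq:sources}
  v_t=Q_{0,t}u_0+\sum_{(x,s)\in D,\ s\le t}\sigma_{x,s}\,Q_{s,t}\delta_x .
\end{equation}
Write $Ku_0+G\sigma$ for the values of $v$ on $D$, and $Qu_0+S\sigma$ for the
values of $v_T$ on $I(T)$. The entries of $K,G,Q,S$ are polynomials in the
stencil coefficients.

\begin{lemma}[Source representation]
\label{lem:sources}
With $D$ ordered by time, $G$ is unit lower triangular. If $y$ is the vector of
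oracle values and $\sigma=G^{-1}(y-Ku_0)$, then $v_t=u_t$ on $I(t)$ for every
$t$. The output is therefore $Qu_0+SG^{-1}(y-Ku_0)$.
\end{lemma}

\begin{proof}
A source affects no earlier cell, and at its own time it affects only its own
cell, with weight one. This gives the shape of $G$. The choice of $\sigma$ makes
$v$ agree with $u$ on $D$. A computed cell carries no source, so there $v$ obeys
the stencil, which reads only cells of $I(t-1)$. Induction on $t$ finishes the
proof.
\end{proof}

The lemma holds equally for any three-point stencil with time-varying
coefficients.

\section{The algorithm}
\label{sec:algorithm}

To find the sources we need the solution only on $D$, whereas a superstep produces
a whole slice. If the punctures lie at multiples of $p$, we can sample many slices
with a few matrix products.

Identify slices and the operators $Q_{s,t}$ with Laurent polynomials in $z$. Let
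$p\ge3$ and $\kappa=\lceil\sqrt p\,\rceil$. For $U=\sum_xU(x)z^x$, write
$[U]=\sum_iU(pi)w^i$ for its \emph{sample}.

\begin{lemma}[Batched sampling]
\label{lem:sample}
Take $O(\kappa)$ polynomials $U_a$ and $O(\kappa)$ polynomials $V_c$, each
supported on $O(\kappa p)$ consecutive exponents. All the samples $[U_aV_c]$ can
be computed with $O(\kappa^{1+\omega(2)+\eps})$ operations.
\end{lemma}

\begin{proof}
Write $U_a=\sum_{\rho=0}^{p-1}z^{\rho}U_{a\rho}(z^p)$ and
$V_c=\sum_{\rho=0}^{p-1}z^{-\rho}V_{\rho c}(z^p)$. Then
$[U_aV_c]=\sum_\rho U_{a\rho}(w)V_{\rho c}(w)$. After a power of $w$ is removed
for each $a$ and each $c$, this is a product of an $O(\kappa)\times p$ and a
$p\times O(\kappa)$ matrix with entries of degree $O(\kappa)$. Evaluate at
$O(\kappa)$ roots of unity, multiply, and interpolate. The transforms cost
$O(\kappa^4\log\kappa)$, which is absorbed because $\omega(2)\ge3$.
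\end{proof}

\begin{theorem}[Equally spaced punctures]
\label{thm:alg}
Suppose that $L,T=O(p^2)$, every puncture has its site in $p\Z$, and the
punctures occupy $O(p)$ distinct times. For any three-point stencil with
time-varying coefficients and any $\eps>0$, the output can be computed with
$O(p^{1+\omega(2)/2+\eps})$ operations, including those on the coefficients.
\end{theorem}

\begin{proof}
Cut the horizon into $O(\kappa)$ windows, each having at most $\kappa p$ steps and
at most $\kappa$ times with oracle cells. Consider a window $(s,s']$ with oracle
times $t_1<\dots<t_m$. We are given $v_s$, which has length $O(p^2)$. The sources
at time $t_j$ have the form $\sum_{|o|\le1}z^o\sigma_{jo}(z^p)$, with
$\sigma_{jo}$ of length $O(p)$. Use product trees to compose the steps between
consecutive members of $s,t_1,\dots,t_m,s'$, and then proceed as follows.

\begin{enumerate}
\item Compute $[z^{-o}Q_{s,t_j}v_s]$ for all $j$ and $|o|\le1$. To do so, form the
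  prefix products $Q_{s,t_j}$, cut $v_s$ into $O(\kappa)$ pieces of length
  $\kappa p$, apply Lemma~\ref{lem:sample}, and add over the pieces.
\item Compute $[z^{o}Q_{t_j,t_{j'}}]$ for all $j<j'$ and $|o|\le2$. Build a
  balanced binary tree on $1,\dots,m$. If a node separates $j$ from $j'$, and
  $t^*$ is the last time in its left child, then
  $Q_{t_j,t_{j'}}=Q_{t_j,t^*}Q_{t^*,t_{j'}}$. Each level of the tree has
  $O(\kappa)$ such factors, which are suffix and prefix products. One use of
  Lemma~\ref{lem:sample} per level thus covers all pairs.
\item For $j'=1,\dots,m$ in order, and for $|o'|\le1$, form
  \[
    [z^{-o'}Q_{s,t_{j'}}v_s]+\sum_{j<j'}\sum_{|o|\le1}
      \sigma_{jo}(w)\,[z^{o-o'}Q_{t_j,t_{j'}}].
  \]
  By~\eqref{eq:sources}, its coefficient of $w^i$ is the value at
  $(pi+o',t_{j'})$ before that cell's own source is added. At an oracle cell, set
  the source to the oracle value minus this coefficient. Elsewhere set it to zero.
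\item Compute
  $v_{s'}=Q_{s,s'}v_s+\sum_{j,o}\sigma_{jo}(z^p)\,z^oQ_{t_j,s'}$. The first term
  is one convolution. For the sum, cut the $\sigma_{jo}$ at common points into
  $O(\kappa)$ pieces of length $\kappa$, and split each $z^oQ_{t_j,s'}$ by
  exponent modulo $p$. This gives a product of an $O(\kappa)\times O(\kappa)$ and
  an $O(\kappa)\times p$ matrix with entries of degree $O(\kappa)$. Evaluate it as
  in Lemma~\ref{lem:sample}.
\end{enumerate}

Correctness follows from Lemma~\ref{lem:sources}. Apart from the matrix products,
a window uses the product trees, $O(\kappa\log\kappa)$ convolutions of length
$O(\kappa p)$, $O(\kappa^2)$ of length $O(p)$, and one of length $O(p^2)$. These
cost $O(\kappa^4\log^2\kappa)$. The total over all windows is
$O(\kappa^{2+\omega(2)+\eps}\log\kappa)$.
\end{proof}

For $p=\Theta(\sqrt T)$ the bound is $O(T^{41/32+\eps})$ by~\eqref{eq:curve}.
Strassen's $\omega\le\log_27$ is already enough for $O(T^{1.46})$.

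\section{The accounting}
\label{sec:accounting}

The output is $M(\mu)y$, where $y$ is the data and $M$ is a matrix of polynomials.
The lower bounds take two steps. First, short programs for many values of $\mu$
force the derivative of $M$ to have small border rank, even if the programs were
chosen separately for each $\mu$. Second, this derivative contains a matrix
product, whose three matrices come from the oracle values, the perturbation of
$\mu$, and the last slice.

\subsection{A program bounds a derivative}

\begin{lemma}[Derivative bound]
\label{lem:derivative}
Let $M(\theta)$ be a matrix of polynomials in $\theta\in\CC^h$. For a direction
$\xi$, a column vector $y$ and a row vector $\ell$, put
\[
  \tau_\theta(\xi,y,\ell)=\ell\,(\partial_\xi M)(\theta)\,y .
\]
If $\br(\tau_{\theta_0})\ge r$ for some $\theta_0$, then for almost every $\theta$
each program for $y\mapsto M(\theta)y$ uses at least $r/2$ operations.
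\end{lemma}

\begin{proof}
Take a program with $w$ operations. One of its finitely many paths is followed by
a Zariski dense set of data. The outputs along this path are rational functions
that agree with $M(\theta)y$ on that set, and hence identically. Differentiate
with respect to $y$ at a point of the set. Each operation becomes a gate that
takes a weighted sum of two operands, each of them a data variable, zero, or an
earlier gate. So $M(\theta)$ has a linear circuit with at most $w$ gates.

There are finitely many ways to wire $w<r/2$ gates and choose the outputs. Fix
one, and let $\Psi(a)$ be the matrix it computes with weights $a\in\CC^{2w}$. It
suffices to show that the variety
\[
  X=\{(\theta,a):M(\theta)=\Psi(a)\}
\]
does not project to a Zariski dense set of $\theta$.

Suppose that it does. Then so does one of its irreducible components. By generic
smoothness~\cite[Lemma~III.10.5]{hartshorne}, that component has a dense open set
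of smooth points at which the differential of the projection is onto. At such a
point choose a linear map $\xi\mapsto(\xi,\dot a(\xi))$ into the tangent space.
Differentiating the defining equation gives
\[
  \partial_\xi M(\theta)=\sum_{e=1}^{2w}\dot a_e(\xi)\,
     \frac{\partial\Psi}{\partial a_e}(a).
\]
Each $\partial\Psi/\partial a_e$ has rank at most one: it is the column recording
the gate's influence on the outputs, times the row computed by the operand. Thus
$\tau_\theta$ has rank at most $2w$ for a Zariski dense set of $\theta$. By
closedness $\br(\tau_{\theta_0})\le2w<r$, a contradiction.
\end{proof}

We will also use the lemma when $\theta$ is a polynomial function of $\mu$ with
Zariski dense image. The preimage of a proper algebraic subset is then proper, so
the conclusion holds for almost every $\mu$.

\subsection{A worked example}

Take $p$ separate stationary intervals with $p$ interior cells each, and let
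$T=p(p+1)$. All data are zero, except that the left end cell of interval $i$ holds
$Y_{ij}$ at time $t_j=j(p+1)$, for $0\le j<p$. Let $\Delta_0$ be the $p\times p$
Laplacian with zero boundary values. The interior of the last slice is the matrix
$YV$, where row $j$ of $V$ is
\[
  \mu_{t_j+1}\prod_{s>t_j+1}(1+\mu_s\Delta_0)\,\delta_1 .
\]
The eigenvalues of $\Delta_0$ are distinct and lie in $(-4,0)$, and $\delta_1$ has
a nonzero component along each eigenvector. Set every $\mu_{t_j+1}$ to $1/5$. Over
$\CC$, the next $p$ steps can form any polynomial of degree at most $p$ with
constant term one, so their product can take any values on the spectrum. Working
backward in $j$, we obtain every $V$ whose rows have no zero coordinate in the
eigenbasis. Such matrices are dense, and Lemma~\ref{lem:derivative} with
$\theta=V$ gives work at least $p^\omega/2$ for almost every $\mu$.

Conversely, product trees, multipoint evaluation and sine transforms compute $V$
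with $O(p^2\log^2p)$ operations. The work for this example is therefore exactly
$T^{\omega/2+o(1)}$. However, its permanent walls contribute $\Theta(T^{3/2})$ to
$n$. The next lemma finds a matrix product without them.

\subsection{The derivative contains a matrix product}

Fix a punctured interval, a time $t_0\ge0$ and an integer $b\ge1$. Call an oracle
cell \emph{late} if its time exceeds $t_0$, and let $g$ be the number of late
oracle cells. The \emph{box} $(i,j)$ is $[ib,(i+1)b)\times[jb,(j+1)b)$, and $j$ is
its \emph{row}. A box is \emph{usable} if it contains a late oracle cell and
$(j+2)b\le T$.

\begin{lemma}[Extraction]
\label{lem:extract}
Let $E$ be a set of usable boxes whose indices $i$ agree modulo $3$ and whose
indices $j$ agree modulo $2$. Let $\cI$ and $\cJ$ be the sets of these indices.
There is a set $F\subseteq\cI\times\{1,\dots,b\}$, omitting at most $g$ pairs,
such that for almost every $\mu$:
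\begin{enumerate}[label=(\alph*)]
\item $W(\mu)\ge\frac12\br(\Pi_{E,F})$;
\item if $t_0=0$ and the oracle cells have distinct sites, then the problem with
  all oracle values fixed to zero needs at least
  $\frac12(\br(\Pi_{E,F})-N-2T)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following observation twice. Suppose that forms $\rho_\nu$ converge to
$\rho$, and that subspaces $Z_\nu$ of their third argument converge to $Z$ in a
Grassmannian. If each $\rho_\nu$ has border rank at most $r$ on $Z_\nu$, then
$\rho$ has border rank at most $r$ on $Z$. This follows by writing the
restrictions in convergent bases.

For (a), set all data to zero except on the late oracle cells, and restrict $S$
and $G$ to those cells. By Lemma~\ref{lem:sources} and triangularity, the output
matrix is $M=SG^{-1}$. Its entries are polynomials because $\det G=1$. Let
$r=\max_\mu\br(\tau_\mu)$. By Lemma~\ref{lem:derivative} it is enough to find $F$
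with $\br(\Pi_{E,F})\le r$.

\emph{Step 1: remove the interaction between punctures.}
We have $\partial_\xi M=(\partial_\xi S)G^{-1}+S\,\partial_\xi(G^{-1})$.
Substituting $y=G\sigma$ shows that
\begin{equation}
  \label{eq:projected}
  \ell\,(\partial_\xi S)\,\sigma\quad\text{has border rank at most $r$ on the
  subspace }\{\ell:\ell S=0\}.
\end{equation}
This subspace has codimension at most $g$. Choose a late oracle cell
$(x_{ij},t_{ij})$ in each box of $E$, call its source $Y_{ij}$, and set the other
sources to zero.

\emph{Step 2: choose the perturbation.}
Take $\mu=\eps(1,2,\dots,T)$ with $\eps\ne0$. For $j\in\cJ$, let \emph{block} $j$
be the steps in $((j+1)b,(j+2)b]$, and let $P_j$ be their product. Then
\[
  \partial_\xi P_j=\Delta\sum_{s}\xi_s\prod_{s'\ne s}(1+\mu_{s'}\Delta),
\]
where $s$ and $s'$ range over the block. The $\mu_s$ are distinct and nonzero, so
the $b$ products are nonzero multiples of a Lagrange basis. Hence
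$\partial_\xi P_j$ can be any combination of $\Delta,\dots,\Delta^b$. Given
variables $B_{jk}$, we can thus choose $\xi$, linear in $B$ and zero outside the
blocks, with
\[
  \sum_{j'\in\cJ,\ j'\ge j}\partial_\xi P_{j'}=\sum_{k=1}^bB_{jk}\Delta^k
  \qquad(j\in\cJ).
\]
These equations fix each $\partial_\xi P_{j}$ independently of $\eps$.

The members of $\cJ$ differ by at least two. So $Q_{t_{ij},T}$ contains all of
block $j'$ if $j'\ge j$, and none of it if $j'<j$. Every single step tends to the
identity as $\eps\to0$, and the product rule gives
\[
  (\partial_\xi S)\,\sigma\ \longrightarrow\
  \sum_{(i,j)\in E}\ \sum_{k=1}^bY_{ij}B_{jk}\,\Delta^k\delta_{x_{ij}} .
\]

\emph{Step 3: read the output by its moments.}
The intervals $J_i=[(i-1)b,(i+2)b)\cap I(T)$ for $i\in\cI$ are disjoint, and $J_i$
contains the support of $\Delta^k\delta_{x_{ij}}$ for $k\le b$. Put
\[
  \ell_A(u)=\sum_{i\in\cI}\sum_{k=1}^bA_{ik}\sum_{x\in J_i}\frac{x^{2k}}{(2k)!}\,u(x).
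\]
The operator $\Delta$ is symmetric. It lowers the degree of a polynomial by two,
and acts on the leading term as the second derivative. So pairing $x^{2k}/(2k)!$
with $\Delta^{k'}\delta_{x_{ij}}$ gives $0$ if $k'>k$ and $1$ if $k'=k$, whatever
$x_{ij}$ is. The forms $\ell_A(\partial_\xi S)\sigma$ therefore converge to
\[
  \rho=\sum_{(i,j)\in E}\ \sum_{1\le k'\le k\le b}
     \gamma_{ijkk'}\,Y_{ij}B_{jk'}A_{ik},
  \qquad\gamma_{ijkk}=1 .
\]
The subspaces $\{A:\ell_AS=0\}$ have codimension at most $g$. Grassmannians are
compact, so along some sequence $\eps\to0$ these subspaces have constant dimension
and converge to a subspace $Z$. By~\eqref{eq:projected} and the observation,
$\rho$ has border rank at most $r$ on $Z$.

\emph{Step 4: rescale.}
Replace $Y_{ij}$, $B_{jk'}$ and $A_{ik}$ by $\eta^{-bi}Y_{ij}$,
$\eta^{-k'}B_{jk'}$ and $\eta^{bi+k}A_{ik}$. Each term of $\rho$ gains the factor
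$\eta^{k-k'}$, so only the terms with $k'=k$ survive as $\eta\to0$. The subspace
becomes $\{(\eta^{-bi-k}A_{ik}):A\in Z\}$.

The weights $bi+k$ are distinct. By elimination, $Z$ has a basis whose vectors
have distinct nonzero coordinates of largest weight. Let $F$ be the set of these
coordinates; since $|F|=\dim Z$, it omits at most $g$ pairs. After normalization,
each rescaled basis vector tends to the corresponding unit vector. The subspaces
thus tend to $\CC^F$, on which the limit form is $\Pi_{E,F}$. The observation
gives $\br(\Pi_{E,F})\le r$, proving (a).

For (b), the output matrix is $Q-SG^{-1}K$; define $r$ from this matrix instead.
At $\mu=0$ the matrix $K$ selects distinct coordinates of $u_0$, so it has a right
inverse $K^+$ for small $\eps$. Substituting $u_0=-K^+G\sigma$ and taking
$\ell S=0$ turns the derivative into
\[
  \ell(\partial_\xi S)\sigma+\ell(\partial_\xi Q)u_0 .
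\]
The second term arises by linear substitution from multiplying polynomials of
lengths $2T+1$ and $N$. By interpolation its rank is at most $N+2T$. Hence
\eqref{eq:projected} holds for small $\eps$ with $r+N+2T$ in place of $r$, and
Steps 2--4 are unchanged.
\end{proof}

\section{Punctures are expensive for every algorithm}
\label{sec:punctures}

\begin{theorem}[Lower bound from occupied boxes]
\label{thm:main}
Let a punctured interval, $t_0$ and $b$ be given, with $g$ late oracle cells.
Suppose that some $m$ rows contain $e$ usable boxes, and that
\[
  \Phi=\frac{be}6-gm>0 .
\]
Then $W(\mu)\ge\frac12\Phi^{\omega/3}$ for almost every $\mu$.
\end{theorem}

\begin{proof}
One of the six residue classes of $(i,j)$ contains a set $E$ of at least $e/6$ of
these boxes. Apply Lemma~\ref{lem:extract}(a). With no pair omitted, $\Pi_{E,F}$
would have $b|E|$ terms. Each of the at most $g$ omitted pairs removes at most $m$
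of them. Theorem~\ref{thm:mm}(a) gives the bound.
\end{proof}

Gregory specifies his instance by the number and separation of its components and
the number of times they appear. Part (a) below realizes it with punctures.

\begin{corollary}[Three hard families]
\label{cor:instances}
The following trajectories have $n=\Theta(T)$ and satisfy
$W(\mu)=\Omega(n^{\omega/2})$ for almost every $\mu$.
\begin{enumerate}[label=(\alph*)]
\item Every punctured interval with $T=R^2$ and $L=O(T)$ whose punctures consist
  of $R$ cells, pairwise at least $R$ apart, at each of the times
  $R,2R,\dots,(R-1)R$.
\item An explicit family with at most one puncture at any time. For this family,
  fixing all oracle values to zero lowers the bound by only $O(n)$.
\item With probability $1-o(1)$, the trajectory in which $L=T$ and each cell of
  $[0,T)\times[1,T-1]$ is punctured independently with probability $1/T$.
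\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $b=R$, $c=\lfloor R/36\rfloor$ and $t_0=(R-c)R$. Then
$g\le3Rc\le R^2/12$. Each of the $c-1$ rows $R-c,\dots,R-2$ has at least $R$
usable boxes. So $\Phi\ge(c-1)R^2/12=\Omega(T^{3/2})$.

(b) Take $b=40m$, $L=mb$, $T=(m+1)b$ and $t_0=0$. Place the punctures at
\[
  (ib+3j+1,\ jb+2i+1),\qquad0\le i,j<m .
\]
Their times are distinct. All $m^2$ boxes $(i,j)$ are usable and $g=3m^2$, so
$\Phi\ge3m^3=\Omega(T^{3/2})$. The oracle cells have the distinct sites
$ib+3j+\{0,1,2\}$, so Lemma~\ref{lem:extract}(b) applies too.

(c) Take $b=\lceil\sqrt T\,\rceil$ and $t_0=\lfloor0.99\,T\rfloor$. The rectangle
$[0,T)\times(t_0,T-b)$ contains $(1+o(1))T/100$ boxes, in $(1+o(1))\sqrt T/100$
rows. Such a box is usable if it has exactly one puncture and that puncture is not
in its last timestep. These events are independent, and their probability tends to
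$\exp(-1)>1/3$. By Chebyshev's inequality, with probability $1-o(1)$ we have
$e\ge T/300$, $g\le T/25$ and $|H|\le2T$. Then
$\Phi\ge(\frac1{1800}-\frac1{2500}-o(1))\,T^{3/2}$.
\end{proof}

With zero oracle values, the punctures in (b) only absorb. So the cost can come
from the motion of the boundary alone, with no data entering through it.

Rectangular products give a bound from far fewer punctures.

\begin{corollary}[Few punctures]
\label{cor:few}
For every integer $a\ge2$ there are punctured intervals of arbitrarily large size
$n$, with $O(n^{2/(a+1)})$ punctures, such that
$W(\mu)=\Omega(n^{\omega(a)/(a+1)})$ for almost every $\mu$.
\end{corollary}

\begin{proof}
Take $b=m^a+3m^2$, $L=3mb$, $T=2mb$ and $t_0=0$. Puncture $(3ib+1,\,2jb+1)$ for
$0\le i,j<m$, so that $n=\Theta(m^{a+1})$ and $g=3m^2$. Apply
Lemma~\ref{lem:extract}(a) to the boxes $(3i,2j)$. At least $m^a$ values of $k$
occur in no omitted pair. Keeping $m^a$ of them leaves a full product of
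dimensions $m,m,m^a$, to which Theorem~\ref{thm:mm}(b) applies.
\end{proof}

\section{A single region does not suffice in higher dimensions}
\label{sec:dimension}

On the line a puncture disconnects the region. In higher dimensions a slit can do
the same job and leave the region in one piece. We call a set of cells a
\emph{ball} if the union of its closed unit cubes is homeomorphic to a closed
ball.

\begin{theorem}[One region]
\label{thm:dim}
For every $d\ge2$ there are trajectories of arbitrarily large size $n$, in which
every $I(t)$ is a ball, such that
$W(\mu)=\Omega(n^{\omega(2d-1)/(2d)})$ for almost every $\mu$.
\end{theorem}

\begin{proof}
Fix $q\ge2$, and write a site as $(x,v)\in\Z\times\Z^{d-1}$. For $0\le i,j<q$ put
$s_i=i(2q+4)$ and $t_j=j(q+2)+1$. Let $T=q(q+2)$ and
\[
  C=[-q-3,\ s_{q-1}+q+3]\times[-2,\ q^2+1]^{d-1}.
\]
The region is $C$ except at the times $t_j$, when the $q$ slits
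$\{x=s_i,\ v_1\ge0\}$ are removed. What remains is a planar comb times a box,
which is a ball. The volume of $C$ is $\Theta(q^{2d})$. Its outer layer has
$O(q^{2d-2})$ cells at each of $T$ steps, and each of the $q^2$ appearances of a
slit involves $O(q^{2d-2})$ cells. Thus $n=\Theta(q^{2d})$.

The oracle cells are those of the outer layer and, at the times $t_j+1$, those on
or next to a slit. For $v\in[0,q^2)^{d-1}$, give the site $(s_i+1,v)$ the oracle
value $Y_{ivj}$ at time $t_j+1$. Set all other data to zero. Pair the output at
$(s_i+1+k,v)$ with a variable $A_{ivk}$, for $1\le k\le q$, and ignore the other
outputs. These output sites never carry oracle cells.

Let block $j$ be the $q$ steps $t_j+2,\dots,t_j+q+1$. No slit affects these steps.
On the interior of $C$ their product is
\[
  1+\sum_{k=1}^q\beta_{jk}\Delta_0^k,
\]
where $\Delta_0$ is the Laplacian with zero values on the outer layer, and
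$\beta_{jk}$ is the $k$th elementary symmetric function of the block's
coefficients. Let $\theta$ consist of the $\beta_{jk}$ and the coefficients
outside the blocks. The output matrix is polynomial in $\theta$, and the map
$\mu\mapsto\theta$ is onto $\CC^T$.

Differentiate at $\theta=0$, in the direction that changes each $\beta_{jk'}$ at
rate $B_{jk'}$. At $\theta=0$ every value stays in place until the oracle
overwrites it. The slice entering block $j$ is therefore
\[
  y_j=\sum_{i,v}Y_{ivj}\,\delta_{(s_i+1,v)},
\]
and whatever the block adds at an output site stays there until time $T$. The
derivative is
\[
  \sum_{i,v,j,k,k'}A_{ivk}\,B_{jk'}\,(\Delta_0^{k'}y_j)(s_i+1+k,\,v).
\]
The site $(s_i+1+k,v)$ is at grid distance $k$ from $(s_i+1,v)$, along a unique
shortest path. It is farther from every other site that carries data. So the last
factor is $0$ for $k'<k$ and $Y_{ivj}$ for $k'=k$.

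Multiply $B_{jk'}$ by $\eta^{k'}$ and $A_{ivk}$ by $\eta^{-k}$, and let
$\eta\to0$. The limit is $\sum Y_{ivj}B_{jk}A_{ivk}$, a full matrix product in
which the index $(i,v)$ takes $q^{2d-1}$ values. Theorem~\ref{thm:mm}(b) and
Lemma~\ref{lem:derivative} give $W(\mu)\ge\frac12q^{\omega(2d-1)}$ for almost
every $\mu$.
\end{proof}

A near-linear exact algorithm for a single moving region in the plane would thus
imply $\omega(3)=4$. Equality in~\eqref{eq:curve} gives $\omega(3)=49/12$.

\section{Discussion}
\label{sec:discussion}

\paragraph{The remaining gap.}
For Gregory's instance with equally spaced punctures, the exponent lies between
$\omega/2$ and $(2+\omega(2))/4$. We do not know its value. A larger partial
product will not raise the lower bound, because one whose three matrices have
$O(n)$ entries has only $O(n^{3/2})$ terms. The upper bound uses equal spacing in
Lemma~\ref{lem:sample}, and we do not know how to beat the exponent $3/2$ for
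random punctures.

\paragraph{Constant coefficients.}
One of our three matrices is made from the $T$ independent coefficients. A stencil
that is constant in time has only $O(1)$ parameters, so its derivative has rank
$O(n)$ and the method gives nothing superlinear. It remains open whether such a
stencil can be solved exactly in near-linear work on every punctured interval.

\end{document}
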